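\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\LL}{\mathcal{L}}

\title{Temporal horizons in forecasting: short proofs of a corrected trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does a forecasting model become harder to train as its horizon $T$ grows? \citet{aceituno} answer with two theorems. They state that the number of extrema of the loss along a parameter segment, and a ratio comparing the minima at two horizons, grow exponentially for chaotic systems and linearly for limit cycles. We show that both theorems are false as printed, whether the rates are read as upper or as lower bounds, so no proof at the printed strength exists. We then give short proofs of corrected statements. For the extrema, we recover both rates as lower bounds under explicit nondegeneracy hypotheses, allowing one starting point and one forecast step to be dropped. The proof isolates a single forecast error by a second difference and needs no lower bound on the loss gradient. For the ratio at a nondegenerate minimum, the printed upper bounds hold when the two minima stay apart. Otherwise the sharp rates are $e^{2\lambda T}/T$ and $T^2$.
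\end{abstract}

\section{Introduction}

An autoregressive model forecasts a dynamical system by iterating a learned one-step map. To fit it, one must decide over how many steps its errors are penalized. \citet{aceituno} describe this choice as a trade-off. Their Theorem~4.6 says that minima found at long horizons generalize better, and their Theorem~4.7 says that long horizons make the loss rough.

They deduce both theorems from an estimate on the growth of the loss gradient, and each deduction has a gap. The first applies the estimate along paths that end at minima, where it had been excluded. The second uses an $\bigO(\cdot)$ bound on the gradient norm as a lower bound on a directional derivative. Neither gap can be closed under the printed hypotheses. \emph{We therefore prove corrected theorems, not the printed ones.} We provide:
\begin{itemize}
\item a sharp generalization bound, from Taylor's formula;
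\item roughness bounds at the printed rates, with one argument giving the lower bound for both chaos and limit cycles;
\item an exactly solvable example that refutes the printed statements and attains the corrected rates.
\end{itemize}

Section~2 reviews earlier work and Section~3 fixes the setting. Section~4 gives the results and their limits. Proofs that are only sketched there appear in full in the appendix.

\section{Related works}

Upper bounds on the derivatives of multi-step losses are well known. \citet[Theorem~1]{ribeiro} bound the Lipschitz constants of a simulation loss and of its gradient, and \citet{mikhaeil} relate exploding gradients to Lyapunov exponents. Proposition~\ref{prop:growth} is a variant of these chain-rule estimates.

The multiplication of local minima with the horizon is familiar in data assimilation \citep{pires,fillion}. For oscillators, \citet{lange} observe that the error at time $t$ is $2\pi/t$-periodic in the model frequency, so that late errors oscillate quickly and create minima. We use this observation. To obtain a count, one must also control cancellation between the terms of the loss.

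From \citet{aceituno} we take the formulation, the phase description of limit cycles, and the idea of detecting extrema through total variation. We know of no other proof of their two statements. Our two auxiliary estimates are classical devices: the H\"older bound for Weierstrass-type series \citep[Chapter~II]{zygmund} and the almost-everywhere convergence of series with small divisors. No proof below relies on a result from these works.

\section{Background and Notation}

\subsection{Autoregressive models and their loss}

The data follow a map, $x(m+1)=\phi(x(m))\in\mathbb R^d$. The model is $f(\cdot,\theta)$, with $k$-th iterate $f^k$, and time is measured in steps. With $N$ starting points, the loss is
\[
\LL(\theta,T)=\frac{S_{N,T}(\theta)}{NT},\qquad
S_{N,T}=\sum_{m=1}^N\sum_{k=1}^T E_{m,k},\qquad
E_{m,k}(\theta)=\|x(m+k)-f^k(x(m),\theta)\|^2 .
\]
Empty sums are zero. The number $N$ is arbitrary and stays fixed as $T$ grows.

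We parametrize a segment $[\theta_1,\theta_2]$ by arclength $s\in[0,\ell]$, where $\ell=\|\theta_1-\theta_2\|>0$. The \textbf{roughness} $z_N(T)$ is the least number of cuts that divide the segment into pieces on which $S_{N,T}$ is monotone, or $\infty$ if no finite number suffices. When the loss has finitely many local extrema on the segment, this counts the interior ones.

Let $\theta_l\ne\theta_h$ be interior local minima at horizons $T_l<T_h$. We call them \textbf{paired} if gradient flow at horizon $T_h$ takes $\theta_l$ to $\theta_h$, and gradient flow at horizon $T_l$ takes $\theta_h$ to $\theta_l$. Their \textbf{generalization ratio} is
\[
r(T_h,T_l)=\frac{\LL(\theta_l,T_h)-\LL(\theta_h,T_h)}{\LL(\theta_h,T_l)-\LL(\theta_l,T_l)} .
\]

\subsection{The printed statements}

\citet{aceituno} call a convex parameter set \textbf{$\epsilon$-bounded} if its elements satisfy
\begin{equation}\label{eq:eps}
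\|f(x+\epsilon v,\theta)-f(x,\theta)-\epsilon\,\partial_x\phi(x)v\|<\epsilon^2
\end{equation}
for unit vectors $v$ and for $x$ in the support of the stationary distribution. In such a set, for paired minima and for endpoints not in a connected region of zero loss, they assert
\begin{equation}\label{eq:printed}
\begin{array}{lll}
r=\bigO(e^{\lambda(T_h-T_l)}), & z_N(T)=\bigO(e^{\lambda T}\ell) & \text{for chaos with Lyapunov exponent }\lambda,\\[2pt]
r=\bigO(\omega(T_h-T_l)), & z_N(T)=\bigO(\omega T\ell) & \text{for a limit cycle of frequency }\omega .
\end{array}
\end{equation}
The notation denotes upper bounds, while their discussion and their roughness proof concern lower bounds. We treat both readings.

\subsection{Theoretical assumptions and model set-up}

The original argument uses bounded forecasts and Jacobian products that grow at rate $\lambda$. We assume these properties explicitly, in uniform form, on a convex parameter set $\Theta$.
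\begin{itemize}
\item[(A1)] The data lie in a set $X$ of finite diameter $D$, and $f(X,\theta)\subset X$ for $\theta\in\Theta$. The map $f$ is $C^2$ near $X\times\Theta$, with bounded first and second derivatives on $X\times\Theta$.
\item[(A2)] On $X\times\Theta$ we have $\|\partial_x f^k\|\le Ce^{\lambda k}$ and $\|\partial_x^2 f^k\|\le Ce^{2\lambda k}$, with $\lambda>0$ for chaos and $\lambda=0$ for limit cycles.
\end{itemize}
Second derivatives are needed only for the ratio $r$. The letter $C$ denotes constants that depend only on $\lambda$ and the bounds in (A1) and (A2). To treat both kinds of dynamics together, put
\[
n_k=\sum_{i=0}^{k-1}e^{\lambda i},\qquad Q_T=\frac1T\sum_{k=1}^T n_k^2 .
\]
For chaos, $n_T\asymp e^{\lambda T}$ and $Q_T\asymp e^{2\lambda T}/T$. For limit cycles, $n_T=T$ and $Q_T\asymp T^2$. Since $\omega$ is a constant of the system, $n_T$ is the printed rate in both cases.

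\section{Temporal horizons and loss landscapes}

\subsection{The building block: a single forecast error}

\begin{proposition}[Growth of one error]\label{prop:growth}
Under (A1) and (A2), we have $0\le E_{m,k}\le D^2$, $\|\nabla E_{m,k}\|\le Cn_k$ and $\|\nabla^2E_{m,k}\|\le Cn_k^2$. Consequently
\[
0\le\LL(\theta,T)\le D^2,\qquad \|\nabla\LL(\theta,T)\|\le Cn_T,\qquad \|\nabla^2\LL(\theta,T)\|\le CQ_T .
\]
\end{proposition}
\begin{proof}[Proof sketch]
A change of parameter acts at each step $j\le k$ and is then amplified by at most $Ce^{\lambda(k-j)}$. These factors sum to $Cn_k$. See Appendix~\ref{app:growth}.
\end{proof}

\subsection{Generalization across temporal horizons}

\begin{theorem}[Generalization ratio]\label{thm:ratio}
Assume (A1) and (A2), and let $\theta_l,\theta_h$ be paired. Suppose that, for some $\mu,\rho>0$,
\[
\LL(\theta,T_l)-\LL(\theta_l,T_l)\ge\mu\|\theta-\theta_l\|^2\qquad\text{whenever }\|\theta-\theta_l\|\le\rho,
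\]
as holds at any nondegenerate minimum. Then
\[
r(T_h,T_l)\le
\begin{cases}
D^2/(\mu\rho^2), & \text{if }\|\theta_h-\theta_l\|\ge\rho,\\
CQ_{T_h}/\mu, & \text{if }\|\theta_h-\theta_l\|<\rho .
\end{cases}
\]
\end{theorem}
\begin{proof}
In the first case, the descent from $\theta_h$ to $\theta_l$ meets the sphere of radius $\rho$ about $\theta_l$. The denominator of $r$ is therefore at least $\mu\rho^2$, and the numerator is at most $D^2$. In the second case, the denominator is at least $\mu\|\theta_h-\theta_l\|^2$. Taylor's formula at the critical point $\theta_h$ bounds the numerator by $CQ_{T_h}\|\theta_h-\theta_l\|^2$.
\end{proof}

For fixed $T_l$ and $\theta_l$, the first bound does not depend on $T_h$, so it implies the printed upper bounds. The second is larger than the printed rate, and Proposition~\ref{prop:example} shows that its order is attained.

\subsection{Loss landscape roughness and the temporal horizon}

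The printed upper bound holds at any fixed resolution. Indeed, if the loss alternately rises and falls by at least $\delta$ a total of $j$ times along the segment, then Proposition~\ref{prop:growth} gives
\begin{equation}\label{eq:upper}
j\le Cn_T\ell/\delta .
\end{equation}

For a lower bound, the segment must excite the unstable or neutral direction of the dynamics. We express this through one forecast, and assume nothing about cancellation between different forecasts.

\begin{definition}[Sensitive segment]\label{def:sensitive}
A segment is \emph{sensitive} if there are $b,\eta>0$ such that, for all large $T$, the error $E_{N,T}$ takes two values at least $\eta$ apart on every subsegment of length $b/n_T$.
\end{definition}

\begin{remark}\label{rem:sweep}
Let the data lie on a compact attractor of diameter $\Delta>0$. It suffices that, on each such subsegment, the forecast passes within $\Delta/5$ of every point of the attractor. Its distance to the true state is then at most $\Delta/5$ somewhere and at least $\Delta/2-\Delta/5$ elsewhere, so $\eta=\Delta^2/20$ works.

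For the circle maps $u\mapsto au+\theta$, with integer $a=e^\lambda$, the forecast moves at speed $n_T$, so $b=2\pi$ works. For the torus maps $u\mapsto\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)u+\theta$, its velocity is $n_Tv^u+\bigO(1)$, where $v^u$ is the unstable component of the direction of the segment. Unstable lines have irrational slope and are dense, so every segment with $v^u\ne0$ is sensitive.
\end{remark}

For limit cycles we use the phase description on which the original argument rests. In a \textbf{phase model},
\[
x(m)=\gamma(u_0+m\omega),\qquad f(\gamma(u),\theta)=\gamma(u+\alpha(\theta)),
\]
where $\gamma:\mathbb R/2\pi\mathbb Z\to\mathbb R^d$ is any $C^\infty$ embedding and the model frequency $\alpha$ is $C^1$. If $\alpha$ is constant on a segment, so is the loss.

\begin{theorem}[Loss landscape roughness]\label{thm:rough}
Suppose that either
\begin{itemize}
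\item[(a)] (A1) and (A2) hold with $\lambda>0$, and the segment is sensitive; or
\item[(b)] $f$ is a phase model whose frequency is not constant on the segment.
\end{itemize}
Let $z^*(T)=\max\{z_N(T),\,z_{N-1}(T),\,z_N(T-1),\,z_{N-1}(T-1)\}$. There is $c>0$, independent of $T$, such that for all large $T$,
\[
z^*(T)\ge
\begin{cases}
c\,e^{\lambda T}\|\theta_1-\theta_2\|, & \text{in case (a)},\\
c\,\omega T\|\theta_1-\theta_2\|, & \text{in case (b)}.
\end{cases}
\]
\end{theorem}
\begin{proof}[Proof sketch]
A second difference isolates one error:
\begin{equation}\label{eq:diff}
E_{N,T}=S_{N,T}-S_{N-1,T}-S_{N,T-1}+S_{N-1,T-1}.
\end{equation}
On a window of length $qb/n_T$, the left side has total variation at least $q\eta$. Across a typical window, each sum on the right has net change $\bigO(\sqrt q)$. For a monotone function, variation and net change agree. Hence, for a large fixed $q$, the four sums cannot all be monotone on that window. Appendix~\ref{app:rough} gives the full proof.
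\end{proof}

\subsection{Limitations and counterexamples}

One example shows why corrections are needed. Fix $a\in\{1,2\}$, a large radius $R$, and $\beta\in(0,1]$. On states $(\zeta,y_1,y_2)\in(\mathbb C\setminus\{0\})\times\mathbb R^2$, with parameters $\theta=(\nu,t)$, put $g(\zeta)=Re^{i\omega}(\zeta/|\zeta|)^a$ and
\[
\phi=\bigl(g(\zeta),\ 0,\ y_2/2\bigr),\qquad
f=\bigl(e^{i\nu}g(\zeta),\ t-\beta,\ y_2/2+t+\beta\bigr).
\]
The attractor of $\phi$ is the circle $|\zeta|=R$, $y_1=y_2=0$. It is a limit cycle for $a=1$ and is chaotic for $a=2$, with $\lambda=\ln a$. We take $\omega/2\pi$ irrational, so that the uniform distribution is ergodic in both cases.

\begin{proposition}[An exactly solvable landscape]\label{prop:example}
For every $\epsilon\in(0,1]$, the rectangle $|\nu|\le\epsilon/5$, $|t|\le\beta$ is $\epsilon$-bounded and satisfies (A1) and (A2). For any data on the attractor the loss is positive, and restricting $f$ gives one-parameter models with the following properties.
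\begin{itemize}
\item[(i)] On $\nu=0$, we have $z_N(T)\le1$, and for every $T\ge2$ there are paired minima with $r(T,1)<5/2$.
\item[(ii)] On $\nu=t$, for all large $T$ there are paired minima with $r(T,1)\ge Q_T/6$.
\item[(iii)] For the smooth model $\nu=0$, $t=\beta e^{-1/s}\sin^2(1/s)$, with parameter $s\in[0,1]$ and $t(0)=0$, we have $z_N(T)=\infty$ for every $T$.
\item[(iv)] On $t=0$, every segment has $z_N(T)=n_T\ell/\pi+\bigO(1)$, with an absolute implied constant.
\end{itemize}
\end{proposition}
\begin{proof}[Proof sketch]
The loss is an explicit quadratic in $t$ plus a cosine sum in $\nu$. See Appendix~\ref{app:example}.
\end{proof}

Part (i) refutes all four claims in \eqref{eq:printed} as lower bounds. Since $Q_T/n_T\to\infty$, parts (ii) and (iii) refute all four as upper bounds. Part (iv) shows that the rates in Theorem~\ref{thm:rough} cannot be raised.

\begin{remark}
The original roughness proof needs the variation of $\LL$ to grow with $T$. For limit cycles this can fail even when the conclusion is true. In (iv) with $a=1$, formula \eqref{eq:loss} below gives
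\[
|\partial_\nu\LL|=\frac{2R^2}{T}\Bigl|\sum_{j=1}^T\sum_{k=j}^T\sin k\nu\Bigr|\le\frac{2R^2}{|\sin(\nu/2)|}.
\]
On a segment avoiding $\nu=0$, the variation stays bounded while the number of extrema grows linearly.
\end{remark}

Theorem~\ref{thm:rough} has limits of its own. It finds the extrema in one of four neighbouring losses, and we have not shown that this qualification is necessary. Its constant depends on $N$ and on the segment. For chaos, sensitivity is an added hypothesis, which by (i) cannot simply be removed. We do not verify it, or (A2), for systems such as the Lorenz attractor.

\section{Conclusion and outlook}

An $\epsilon$-bounded region alone does not determine how the landscape changes with the horizon. The printed roughness rates appear once a single forecast oscillates quickly along the segment, and the generalization ratio can grow as fast as the curvature of the loss. It remains open here to replace $z^*(T)$ by $z_N(T)$ in general and to treat nonuniform chaos.

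\appendix

\section{Proofs for propositions and theorems}

\subsection{Growth of one error}\label{app:growth}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Write $y_j=f^j(x,\theta)$. The chain rule gives
\begin{equation}\label{eq:chain}
\partial_\theta f^k(x,\theta)=\sum_{j=1}^k\partial_xf^{k-j}(y_j,\theta)\,\partial_\theta f(y_{j-1},\theta),
\end{equation}
so $\|\partial_\theta f^k\|\le Cn_k$. Residuals have norm at most $D$, which gives the bounds on $E_{m,k}$ and its gradient. The roughness results use nothing more.

The $x$-derivative of the $j$-th term of \eqref{eq:chain} has norm at most $Ce^{2\lambda(k-j)}e^{\lambda j}$. Summing gives $\|\partial_x\partial_\theta f^k\|\le Ce^{\lambda k}n_k$ for every $k$. The $\theta$-derivative of the $j$-th term therefore has norm at most
\[
Ce^{\lambda(k-j)}\bigl(n_{k-j}+e^{\lambda(k-j)}n_j+1+n_{j-1}\bigr)\le 3Ce^{\lambda(k-j)}n_k,
\]
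where we used $n_{k-j}+e^{\lambda(k-j)}n_j=n_k$. Hence $\|\partial_\theta^2f^k\|\le Cn_k^2$, and
\[
\|\nabla^2E_{m,k}\|\le2\|\partial_\theta f^k\|^2+2D\|\partial_\theta^2f^k\|\le Cn_k^2 .
\]
Averaging over $m$ and $k$ gives the bounds on $\LL$.
\end{proof}

\subsection{Loss landscape roughness}\label{app:rough}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
In case (b), pass to a subsegment on which $|\alpha'(s)|\ge\kappa>0$. This affects only the constant $c$. The forecast $\gamma(u_0+N\omega+T\alpha(s))$ then runs through the whole cycle on every interval of length $2\pi/(\kappa T)$. By Remark~\ref{rem:sweep}, the segment is now sensitive in both cases.

For an integer $q\ge1$, put $w=qb/n_T$. We claim that there is a constant $A$, independent of $q$ and $T$, with the following property. If $w\le\ell/4$, then all four sums $S$ in \eqref{eq:diff} satisfy
\begin{equation}\label{eq:net}
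|S(s+w)-S(s)|\le A\sqrt q
\end{equation}
for all $s$ in a set $G\subset[0,\ell-w]$ of measure at least $\ell/2$.

\medskip\noindent\emph{The claim implies the theorem.}
Fix $q>(4A/\eta)^2$, take $T$ large, and let $s\in G$. By sensitivity, $E_{N,T}$ has variation at least $q\eta$ on $[s,s+w]$. If all four sums were monotone there, \eqref{eq:diff} and \eqref{eq:net} would give $q\eta\le4A\sqrt q$, which is false.

We may assume that $z^*(T)$ is finite. Choose a smallest set of cuts for each sum, giving at most $4z^*(T)$ cuts in all. Every window $[s,s+w]$ with $s\in G$ contains one of them, and a given cut serves a set of $s$ of measure at most $w$. Thus $4z^*(T)w\ge\ell/2$, that is,
\[
z^*(T)\ge\frac{n_T\ell}{8qb}.
\]

\medskip\noindent\emph{The claim for chaos.}
By Proposition~\ref{prop:growth} and $n_k\le e^{-\lambda(T-k)}n_T$,
\[
|E_{m,k}(s+w)-E_{m,k}(s)|\le C\min(1,n_kw)\le C\sqrt{n_kw}\le C\sqrt{qb}\;e^{-\lambda(T-k)/2}.
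\]
Summing over $m\le N$ and $k\le T$ proves \eqref{eq:net} for every $s\in[0,\ell-w]$.

\medskip\noindent\emph{The claim for limit cycles.}
Expand $\|\gamma(u)-\gamma(v)\|^2=\sum_{j,p\in\mathbb Z}h_{jp}e^{i(ju+pv)}$. Smoothness gives $\sum|h_{jp}|^{1/2}<\infty$. The error $E_{m,k}(s)$ is this series at $u=u_0+m\omega+k\omega$ and $v=u_0+m\omega+k\alpha(s)$. The terms with $p=0$ do not depend on $s$, and the others are geometric in $k$. So each of the four sums differs from a constant by at most $NB(\alpha(s))$, where
\[
B(\alpha)=\sum_{j}\sum_{p\ne0}\frac{|h_{jp}|}{|\sin((j\omega+p\alpha)/2)|}.
\]
This function does not depend on $T$. It is finite almost everywhere, because
\[
\int_0^{2\pi}B(\alpha)^{1/2}\,d\alpha\le\sum_{j,p}|h_{jp}|^{1/2}\int_0^{2\pi}|\sin(\tau/2)|^{-1/2}\,d\tau<\infty .
\]
Since $|\alpha'|\ge\kappa$, there is $B_0$ such that $B(\alpha(s))\le B_0$ outside a set of $s$ of measure at most $\ell/8$. Let $G$ consist of those $s\in[0,\ell-w]$ for which neither $s$ nor $s+w$ lies in that set. Its measure is at least $\ell-\ell/4-2\ell/8=\ell/2$, and \eqref{eq:net} holds on $G$ with $A=2NB_0$.
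\end{proof}

\subsection{The exactly solvable landscape}\label{app:example}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
The map $g$ is homogeneous of degree zero, so its second derivative is $\bigO(1/R)$ on $|\zeta|\ge R/2$. Choose $R\ge2$ so large that this derivative has norm at most $1$ there. On the attractor, $\|\partial g\|=a$. The $y$-components of $f$ and $\phi$ are affine with equal linear parts. The left side of \eqref{eq:eps} is therefore at most $\epsilon^2/2+a|\nu|\epsilon\le9\epsilon^2/10$.

Assumption (A1) holds with $X=\{|\zeta|=R,\ |y_1|\le2\beta,\ |y_2|\le4\beta\}$. Assumption (A2) holds because the first component of $f^k$ is $(\zeta/|\zeta|)^{a^k}$ times a constant of modulus $R$.

Starting on the attractor, after $k$ steps the phase error is $n_k\nu$. The errors in $y_1$ and $y_2$ are $t-\beta$ and $(2-2^{1-k})(t+\beta)$. Hence, whatever the data,
\begin{equation}\label{eq:loss}
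\LL=(t-\beta)^2+c_T(t+\beta)^2+\frac{2R^2}{T}\sum_{k=1}^T(1-\cos n_k\nu),
\qquad c_T=\frac1T\sum_{k=1}^T(2-2^{1-k})^2 .
\end{equation}
Here $c_1=1$, and $1<c_T<4$ for $T\ge2$. In particular $\LL\ge2\beta^2>0$.

\medskip\noindent(i) Up to a constant, the loss is $(1+c_T)(t-t_T)^2$, where $t_T=\beta(1-c_T)/(1+c_T)$. Thus $z_N(T)\le1$. For $T\ge2$, the minima $t_1=0$ and $t_T\in(-\beta,0)$ are paired, and $r(T,1)=(1+c_T)/2<5/2$.

\medskip\noindent(ii) Write $F_T(t)$ for \eqref{eq:loss} with $\nu=t$. The function $F_1$ is strictly convex on $[-1,1]$, has its minimum at $0$, and satisfies $F_1(t)-F_1(0)\le(2+R^2)t^2$. For $T\ge2$, using $\cos1>1/2$,
\[
0<F_T'(0)=2\beta(c_T-1)<6\beta,\qquad F_T''(t)\ge R^2Q_T\quad\text{for }|t|\le1/n_T .
\]
Since $Q_T/n_T\to\infty$, for large $T$ the derivative $F_T'$ vanishes at a point $t_h\in(-1/n_T,0)$, which lies inside the rectangle. Strict convexity shows that $0$ and $t_h$ are paired minima, and
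\[
r(T,1)\ge\frac{R^2Q_Tt_h^2/2}{(2+R^2)t_h^2}\ge\frac{Q_T}{6}.
\]

\medskip\noindent(iii) On $\nu=0$, the loss is strictly increasing in $t\ge0$. Each point $s=1/(j\pi)$, $j\ge1$, is therefore a strict local minimum.

\medskip\noindent(iv) The derivative of the loss is a positive multiple of $P(\nu)=\sum_{k\le T}n_k\sin n_k\nu$. This trigonometric polynomial has at most $2n_T$ zeros per period, counted with multiplicity.

For $a=2$, we have $n_T=2^T-1>\sum_{k<T}n_k$. So $P$ alternates in sign at the $2n_T$ points where $\sin n_T\nu=\pm1$. For $a=1$, the sum $\sum_{k\le T}\cos k\nu$ equals $-1/2$ at the $2T$ points $2\pi j/(2T+1)$, $1\le j\le2T$, and Rolle's theorem applies between them.

In both cases these points divide the circle into $2n_T$ arcs, each containing a zero of $P$ in its interior. Each arc thus contains exactly one zero, which is simple and so is an extremum. Counting the arcs that meet the segment gives $z_N(T)=n_T\ell/\pi+\bigO(1)$.
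\end{proof}

\end{document}
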